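# Infinite branches and uniform rates in context tree estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for context trees bound the Kullback loss by a bias plus a penalty, and the bias is usually controlled through the continuity of the kernel. We ask what the shape of the tree guarantees on its own. For every context tree, we prove that the worst-case bias, the worst-case oracle risk and the minimax prediction risk have a common limit: the largest entropy that a source of this tree can produce on its infinite branches. This characterizes the trees that admit a uniform rate. The criterion is not determined by growth, since two more nodes next to the root can destroy a polynomial rate.

We then obtain sharp rates, with no assumption of mixing, continuity or positivity. Over all trees with at most $Lk^\gamma$ internal nodes of length less than $k$, the minimax risk is of exact order $((\ln n)^\gamma/n)^{1/(\gamma+1)}$. For growth $ke^{k^\theta}$, it is equivalent to $(\ln n)^{1-1/\theta}$. A single predictor, computable in polynomial time, attains all these rates.

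**Keywords and phrases:** Context trees, Kullback loss, Minimax prediction, Oracle inequalities, Variational principle, VLMC.

## 1. Introduction

In a context tree source, the law of the next symbol depends on a suffix of the past whose length varies with that past. Rissanen [15] introduced these sources for data compression. The tree may be infinite, and each of its truncations can then be identified by penalized likelihood [6].

Lerasle and Garivier [13] proposed to judge a finite tree by its Kullback loss. Their oracle inequalities compare the loss of the selected tree with the best sum of a bias and a BIC penalty. To turn such an inequality into a rate, one must bound the bias, and their Appendix C does so with the continuity rates of the kernel. Related regularity conditions are used in [2, 14, 21]. The simulations of [13], however, concern renewal sources. This family is defined by a tree, the infinite comb, and by no condition on the transition probabilities.

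The present paper asks the question raised by this contrast. *For which infinite trees does the shape alone force the bias and the risk to vanish uniformly, and how fast?*

The answer was known for a few trees. The complete tree carries all stationary sources and admits no rate [17]. Csiszár and Shields [5] found the minimax redundancy of renewal and Markov renewal sources, and Garivier [10] showed that context tree weighting attains it within a logarithmic factor. Han, Jiang and Wu [12] proved that the minimax prediction risk of renewal sources is of order $n^{-1/2}$. These proofs use a renewal structure that a general tree does not have [4]. The growth of a general tree has been used to prove uniqueness and mixing for kernels bounded below [9], but, to our knowledge, not to bound a risk.

Our main result, Theorem 5, covers every tree. It computes the limit of the minimax risk as the maximal entropy produced at pasts whose context is infinite. The lower bound comes from replacing the random choices made at deep nodes by deterministic rules that the statistician does not know. We use for this the classical description of extreme occupation measures of a Markov decision process [7].

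Our second result gives exact rates under a growth condition. It starts from the fact that truncating any tree at depth $k$ creates a bias of order at most $(\ln N)/k$, where $N$ is the size of the truncated tree. A bound of this form is known for hidden Markov chains with $N$ states [16], but here the part of the tree beyond depth $k$ is unrestricted. We combine it with a variant of context tree weighting [19, 20] in which a leaf costs the logarithm of the entropy it produces. The passage from a code to a predictor is the averaging argument of [11, 12].

Section 2 fixes the notation. Section 3 contains the results valid for all trees, Section 4 the rates for subexponential trees, and Section 5 some examples. All proofs of the theorems are in the appendix.

## 2. Notation

The alphabet $A$ has $m\ge2$ letters, among which $0$ and $1$. Words and pasts $x\in A^{-\mathbb N}$ are written with the most recent symbol on the right. Entropies $H$ are in nats.

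**Definition 1.** A context tree $\tau$ is given by a set $I=I(\tau)$ of finite words, closed under taking suffixes, called its internal nodes. Its finite contexts are the words outside $I$ whose proper suffixes all lie in $I$. Its infinite branches are the pasts whose finite suffixes all lie in $I$. They form a closed set $\partial\tau$.

Every past either belongs to $\partial\tau$ or ends with exactly one finite context. We set
$$I_k=I\cap A^k,\qquad G_\tau(k)=\mathrm{Card}\{w\in I:|w|<k\}.$$
The letter $\sigma$ denotes a finite tree, identified with its set of $N(\sigma)$ contexts. The letter $\tau$ denotes an arbitrary tree with $I\neq\emptyset$. The truncation $\tau^k$ keeps the internal nodes of length less than $k$, so that $N(\tau^k)=1+(m-1)G_\tau(k)$.

For a stationary law $\mu$ on $A^{\mathbb Z}$, let $P(\cdot|x)$ be the law of the next symbol given the past $x$. Let $h(\mu)=\int H(P(\cdot|x))\,d\mu(x)$ be the entropy rate, and let $\mu(a|w)=\mu(wa)/\mu(w)$.

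**Definition 2.** $\overline{\mathcal M}_\tau$ is the set of stationary laws such that, for every finite context $\omega$, we have $P(\cdot|x)=\mu(\cdot|\omega)$ for almost every $x$ ending with $\omega$. Its ergodic elements form $\mathcal M_\tau$.

The condition is equivalent to $\mu(v\omega a)\mu(\omega)=\mu(v\omega)\mu(\omega a)$ for all words $v$, finite contexts $\omega$ and letters $a$. Hence $\overline{\mathcal M}_\tau$ is weakly compact. It increases with $I(\tau)$.

As in [13], the Kullback loss of a kernel $Q$ is
$$K_\mu(P,Q)=\int d\mu(x)\sum_aP(a|x)\ln\frac{P(a|x)}{Q(a|x)}=\mathbb E\left[-\ln Q(X_1|X_{-\infty}^0)\right]-h(\mu).$$
The bias of $\sigma$ is $K_\mu(P,\overline P_\sigma)$, where $\overline P_\sigma(\cdot|x)=\mu(\cdot|\omega)$ when $x$ ends with $\omega\in\sigma$. We write
$$b_k(\mu)=K_\mu(P,\overline P_{\tau^k}),\qquad \mathcal O_n(\mu)=\inf_\sigma\Big\{K_\mu(P,\overline P_\sigma)+N(\sigma)\frac{\ln n}n\Big\}.$$
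Up to constants and to the restriction to admissible trees, the oracle risk $\mathcal O_n$ is the benchmark of [13, Corollary 11].

A *predictor of range $n$* is a kernel that depends only on the last $n$ symbols. The minimax risk of a class $\mathcal C$ is
$$r_n(\mathcal C)=\inf_{Q\text{ of range }n}\ \sup_{\mu\in\mathcal C}K_\mu(P,Q).$$

*Remark 1.* The loss is thus evaluated at the end of the observed trajectory, whereas [13] integrates the estimated kernel over an independent past. Without mixing, the second choice allows no uniform rate even for the comb. A renewal source may spend half of its time in runs of zeros much longer than $n$, and a sample taken inside such a run says nothing about the short gaps.

For $c\in\mathbb R_+^A$, let $\varphi(c)=\sum_ac_a\ln(\sum_bc_b/c_a)$. This function is nonnegative, concave and homogeneous, hence superadditive and nondecreasing. The entropy produced at a word $w$ is
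$$s_\mu(w)=\varphi\big((\mu(wa))_a\big)=\mu(w)H(\mu(\cdot|w)).$$
If the words $v_i$ end with $w$ and none is a suffix of another, then
$$\sum_is_\mu(v_i)\le s_\mu(w).\tag{1}$$

## 3. General approach

### 3.1. Entropy of the deep nodes

Let $H_k(\mu)=H(X_{k+1}|X_1^k)$ and
$$e_k(\mu)=\sum_{w\in I_k}s_\mu(w),\qquad e_\infty(\mu)=\int_{\partial\tau}H(P(\cdot|x))\,d\mu(x).$$
By (1) and martingale convergence, $e_k(\mu)$ decreases to $e_\infty(\mu)$. For $\mu\in\overline{\mathcal M}_\tau$, the kernel $\overline P_{\tau^k}$ is the conditional law given the last $k$ symbols. Moreover, the contexts of length at most $k$ contribute $H_k(\mu)-e_k(\mu)$ to $h(\mu)$. Therefore
$$b_k(\mu)=H_k(\mu)-h(\mu)\le e_k(\mu).\tag{2}$$

**Proposition 3.** *For every tree $\tau$, every stationary law $\mu$ and every $k\ge1$,*
$$\sum_{j=0}^{k-1}e_j(\mu)\le\ln\big(mG_\tau(k)\big).$$
*In particular, if $\mu\in\overline{\mathcal M}_\tau$,*
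$$b_k(\mu)\le e_k(\mu)\le\frac{\ln(mG_\tau(k))}k.\tag{3}$$

*Remark 2.* The deep nodes need not be rare. They may have probability one, but the source is then nearly deterministic on them.

### 3.2. An oracle inequality

Fix $n\geq 2$. Let $D_{a,j}$ be the law of the draws from a Pólya urn started with $2^j$ balls of colour $a$ and one ball of each other colour. Let $\delta_a$ be the law of the constant sequence. Define
$$q=\frac1m\sum_{a\in A}\Big(\kappa\,\delta_a+\sum_{0\le j\le\log_2(n+1)}\frac{D_{a,j}}{(j+2)(j+3)}\Big),$$
where $\kappa\ge1/2$ makes the total mass equal to one. The atoms $\delta_a$ are those of the zero-redundancy estimator [18].

Given $x_1^t$ and a word $u$, let $y_u$ be the sequence of the symbols $x_{i+1}$, $0\le i<t$, for which $u$ is a suffix of $x_1^i$. Let $U_\sigma$ be the number of $i\in[0,t)$ with $x_1^i\in I(\sigma)$. Set
$$W(x_1^t)=\sum_\sigma\pi(\sigma)\,m^{-U_\sigma}\prod_{\omega\in\sigma}q(y_\omega),\qquad \pi(\sigma)=m^{-|I(\sigma)|}(1-1/m)^{N(\sigma)}.$$
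The weights $\pi$ form the law of a critical Galton–Watson tree. Each $\sigma$ predicts with $q$ when the context is visible, and uniformly otherwise. So $W$ is the law of a process, and we may define
$$Q_n(a|x_1^n)=\frac1{n+1}\sum_{t=0}^nW(a|x_{n-t+1}^n).$$

**Theorem 4.** *The predictor $Q_n$ is computable in time polynomial in $n$. There is a constant $C=C(m)$ such that, for every stationary $\mu$ and every finite tree $\sigma$,*
$$K_\mu(P,Q_n)\le K_\mu(P,\overline P_\sigma)+\frac Cn\sum_{\omega\in\sigma}\ln\big(2+n\,s_\mu(\omega)\big).\tag{4}$$

*Remark 3.* The last term never exceeds a multiple of the BIC penalty. By (3), it can be much smaller for deep trees. This gain is needed to get the right logarithm in Theorem 7.

### 3.3. The variational principle

For $k\le\infty$, let
$$E_k(\tau)=\sup_{\mu\in\overline{\mathcal M}_\tau}e_k(\mu).$$
We can now state our main result.

**Theorem 5.** *Let $\tau$ be any context tree. There is a constant $C=C(m)$ such that, for all $n\ge2$ and $k\ge1$,*
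$$E_n(\tau)\le r_n(\mathcal M_\tau)\le\sup_{\mu\in\mathcal M_\tau}K_\mu(P,Q_n)\le E_k(\tau)+CN(\tau^k)\frac{\ln n}n.\tag{5}$$
*Moreover,*
$$\lim_{n\to\infty}r_n(\mathcal M_\tau)=\lim_{n\to\infty}\sup_{\mathcal M_\tau}\mathcal O_n=\lim_{n\to\infty}\sup_{\mathcal M_\tau}b_n=E_\infty(\tau)=\max_{\mu\in\mathcal M_\tau}\int_{\partial\tau}H(P(\cdot|x))\,d\mu(x).\tag{6}$$

Give the pasts the distance $e^{-k}$, where $k$ is the length of the longest common suffix.

**Corollary 6.** *The minimax risk of $\mathcal M_\tau$ tends to zero if and only if, for every $\mu\in\mathcal M_\tau$, the law $P(\cdot|x)$ is a Dirac mass at $\mu$-almost every infinite branch $x$. In all cases, its limit is at most the Hausdorff dimension of $\partial\tau$. In particular, every tree with countably many infinite branches admits a uniform rate.*

*Remark 4.* The predictor $Q_n$ does not depend on $\tau$. It is uniformly consistent on $\mathcal M_\tau$ whenever some predictor is.

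*Remark 5.* The lower bounds use only ergodic Markov chains, whose trees are finite. Requiring all contexts of the source to be finite would therefore not change the limits. Formula (6) is similar in spirit to the variational principle for the tail entropy of a dynamical system [8], which we do not use.

## 4. Application in the subexponential case

For a function $\Gamma$, let $\mathcal M(\Gamma)$ be the union of the classes $\mathcal M_\tau$ over all trees with $G_\tau(k)\le\Gamma(k)$ for every $k\geq1$.

**Theorem 7.** *Let $\gamma\ge1$, $L>1$, $\Gamma(k)=Lk^\gamma$ and*
$$\rho_n=\Big(\frac{(\ln n)^\gamma}n\Big)^{1/(\gamma+1)}.$$
*There are $c,C>0$, depending only on $m,\gamma,L$, such that, for all large $n$,*
$$c\rho_n\le r_n(\mathcal M(\Gamma))\le\sup_{\mu\in\mathcal M(\Gamma)}K_\mu(P,Q_n)\le C\rho_n.$$
*If $\gamma>1$ and $L\geq L_0(\gamma)$, there is a single tree $\tau$ with $G_\tau\le\Gamma$ such that $r_n(\mathcal M_\tau)\ge c\rho_n$ for all large $n$.*

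*Remark 6.* Renewal sources have $\gamma=1$, and Markov renewal sources of order $j$ have $\gamma=j+1$. The exponents of [5] are thus upper bounds for all trees of the same growth. The comb is not the worst case: the risk over linear trees is $\sqrt{(\ln n)/n}$, against $n^{-1/2}$ in [12]. For $\gamma>1$, the logarithm remains even when the tree is known.

*Remark 7.* In [12], the predictor is compared with the true conditional law given $n$ symbols, which gives a smaller loss. Theorem 7 also holds for that loss, because its lower bounds use Markov chains of order less than $n$.

**Theorem 8.** *Let $0<\theta<1$ and $\Gamma(k)=ke^{k^\theta}$. Then*
$$r_n(\mathcal M(\Gamma))\sim\sup_{\mu\in\mathcal M(\Gamma)}K_\mu(P,Q_n)\sim(\ln n)^{1-1/\theta}.$$

## 5. Examples

### 5.1. Two nodes can destroy the rate

Let $A=\{0,1,2\}$ and let $I(\tau)$ consist of the finite suffixes of the pasts
$$\cdots2\,a_2a_2\,2\,a_1a_1\,2,\qquad a_i\in\{0,1\}.$$
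The letters $0$ and $1$ are contexts. After a letter $a\in\{0,1\}$, the word $a2$ therefore has probability $\mu(a|a)\mu(2|a)\le1/4$. Thus $E_{3j+1}(\tau)\le4^{-j}\ln3$, while $N(\tau^{3j+1})=O(2^j)$. Taking $8^j\asymp n/\ln n$ in (5) gives
$$r_n(\mathcal M_\tau)=O\big(((\ln n)/n)^{2/3}\big),$$
although $\tau$ grows exponentially.

Now let $I(\tau')=I(\tau)\cup\{0,1\}$. The infinite branches are unchanged. But the stationary concatenation of independent uniform blocks $002$ and $112$ belongs to $\mathcal M_{\tau'}$, and it has $e_\infty=(\ln2)/3$. By (3), this is the maximum, so
$$r_n(\mathcal M_{\tau'})\longrightarrow(\ln2)/3.$$

### 5.2. An explicit limit

Let $A=\{0,1\}$, and let $I$ consist of the empty word and the words ending with $1$. The kernel is arbitrary after a $1$ and constant after a $0$. With $p=\mu(0|1)$, stationarity gives $\mu(0)\ge p\mu(1)$. Hence
$$e_\infty(\mu)\le s_\mu(1)\le\frac{H(p,1-p)}{1+p},$$
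with equality for the first-order chain with $\mu(1|0)=1$. Maximizing over $p$ shows that $r_n(\mathcal M_\tau)\to\ln\frac{1+\sqrt5}2$. This is less than $\dim\partial\tau=\ln2$.

### 5.3. One infinite branch

Given integers $d_j>j$, let $I$ consist of the words $0^j$ and, for each $j\ge0$, the words of length at most $d_j$ ending with $10^j$. There is one infinite branch, so the risk tends to zero. The renewal source with gaps uniform on $\{j+1,j+2\}$ and (5) give $r_n(\mathcal M_\tau)\ge(\ln2)/(j+2)$ for $n\le d_j$. The convergence in Corollary 6 can thus be arbitrarily slow.

## 6. Conclusion

The shape of a context tree gives a uniform rate exactly when its sources cannot produce entropy on its infinite branches. Under the growth conditions of Section 4, one predictor attains the minimax rate without knowing the tree or its growth.

Some questions remain. The two sides of (5) have the same limit after optimizing $k$, but they do not determine the rate of every individual tree. We do not know whether one tree of linear growth can have risk of order $\sqrt{(\ln n)/n}$. Finally, $Q_n$ aggregates trees, and we have not shown that a selection rule attains the same rates.

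## References

[1] L. M. Abramov. The entropy of a derived automorphism. *Dokl. Akad. Nauk SSSR* 128, 1959.

[2] A. Belloni and R. I. Oliveira. Approximate group context tree. *Ann. Statist.* 45, 2017.

[3] P. Billingsley. *Ergodic Theory and Information*. Wiley, 1965.

[4] P. Cénac, B. Chauvin, C. Noûs, F. Paccaut and N. Pouyanne. Variable length memory chains: characterization of stationary probability measures. arXiv:2004.07893.

[5] I. Csiszár and P. C. Shields. Redundancy rates for renewal and other processes. *IEEE Trans. Inform. Theory* 42, 1996.

[6] I. Csiszár and Z. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* 52, 2006.

[7] C. Derman. *Finite State Markovian Decision Processes*. Academic Press, 1970.

[8] T. Downarowicz. Entropy structure. *J. Anal. Math.* 96, 2005.

[9] R. F. Ferreira, S. Gallo and F. Paccaut. Non-regular g-measures and variable length memory chains. arXiv:1907.02442.

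[10] A. Garivier. Redundancy of the context-tree weighting method on renewal and Markov renewal processes. *IEEE Trans. Inform. Theory* 52, 2006.

[11] Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inform. Theory* 69, 2023.

[12] Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

[13] M. Lerasle and A. Garivier. Oracle approach and slope heuristic in context tree estimation. arXiv:1111.2191.

[14] R. I. Oliveira. Stochastic processes with random contexts: a characterization, and adaptive estimators for the transition probabilities. arXiv:1309.2819.

[15] J. Rissanen. A universal data compression system. *IEEE Trans. Inform. Theory* 29, 1983.

[16] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *Proc. STOC*, 2018.

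[17] P. C. Shields. Universal redundancy rates do not exist. *IEEE Trans. Inform. Theory* 39, 1993.

[18] P. A. J. Volf. *Weighting Techniques in Data Compression*. PhD thesis, Eindhoven, 2002.

[19] F. M. J. Willems. The context-tree weighting method: extensions. *IEEE Trans. Inform. Theory* 44, 1998.

[20] F. M. J. Willems, Y. M. Shtarkov and T. J. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory* 41, 1995.

[21] C. Wu, M. Hosseini and N. Santhanam. Redundancy of unbounded memory Markov classes with continuity conditions. arXiv:1802.00136.

## Appendix A. Proofs in the general case

### A.1. Proof of Proposition 3

Let $T$ be the largest $j\in[0,k)$ such that $X_1^j\in I$. It exists because the empty word is internal. Let $V=X_1^{T+1}$. Up to the direction of writing, $V$ is the alpha-LIS of $X_1^k$ in the sense of [4]. Since each term is nonnegative,
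$$\sum_{j<k}\mathbf 1_{X_1^j\in I}\ln\frac1{\mu(X_{j+1}|X_1^j)}\le\sum_{j\le T}\ln\frac1{\mu(X_{j+1}|X_1^j)}=\ln\frac1{\mu(V)}.$$
The left side has expectation $\sum_{j<k}e_j(\mu)$. The word $V$ takes at most $mG_\tau(k)$ values, and $\mathbb P(V=v)\le\mu(v)$. Hence $\mathbb E[1/\mu(V)]\le mG_\tau(k)$, and Jensen's inequality gives the first claim. Inequality (3) follows from (2) and the monotonicity of $e_j$. ∎

### A.2. Proof of Theorem 4

Decomposing the trees at their root shows that $W(x_1^t)$ is the value at the empty word of the recursion
$$W_u=\Big(1-\frac1m\Big)q(y_u)+m^{-1-\mathbf 1\{u\text{ is a proper prefix of }x_1^t\}}\prod_{b\in A}W_{bu},$$
with $W_u=1$ when $y_u$ is empty. At most $t^2$ words $u$ have a nonempty $y_u$, so the computation is polynomial.

By convexity and stationarity,
$$\mathbb E\left[-\ln Q_n(X_{n+1}|X_1^n)\right]\le\frac1{n+1}\sum_{t=0}^n\mathbb E\left[-\ln W(X_{t+1}|X_1^t)\right]=\frac{\mathbb E[-\ln W(X_1^{n+1})]}{n+1}.$$
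Keep only the term $\sigma$ in $W$, and let $c_\omega$ be the vector of counts of $y_\omega$. Since $U_\sigma\le|I(\sigma)|\le N(\sigma)$, Lemma 10 gives
$$-\ln W(X_1^{n+1})\le3N(\sigma)\ln m+\sum_{\omega\in\sigma}\big[\varphi(c_\omega)+C\ln(2+\varphi(c_\omega))\big].$$
We have $\mathbb E\,c_\omega(a)\le(n+1)\mu(\omega a)$. As $\varphi$ is concave and nondecreasing, $\mathbb E\,\varphi(c_\omega)\le(n+1)s_\mu(\omega)$. Apply Jensen's inequality to the logarithm, divide by $n+1$ and subtract $h(\mu)$. Since $K_\mu(P,\overline P_\sigma)=\sum_\omega s_\mu(\omega)-h(\mu)$, we obtain (4) with a larger $C$. ∎

### A.3. Proof of Theorem 5

*Proof of (5).* The last inequality is (4) for $\sigma=\tau^k$, together with (2) and $s_\mu\le\ln m$.

For the first one, let $\mu\in\overline{\mathcal M}_\tau$ and apply Lemma 9 with $k=n$. Write $P_i$ for the kernel of $\nu_i$. For every $Q$ of range $n$,
$$\sum_i\lambda_iK_{\nu_i}(P_i,Q)=\mathbb E_\mu\left[-\ln Q(X_{n+1}|X_1^n)\right]-H_n(\mu)+e_n(\mu)\ge e_n(\mu).$$

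*The limit of $E_k$.* Let $E=\lim_kE_k(\tau)$, so that $E\ge E_\infty(\tau)$. Each $e_k$ is continuous, so the sets $\{\mu\in\overline{\mathcal M}_\tau:e_k(\mu)\ge E\}$ are nonempty, compact and decreasing. A point $\mu$ of their intersection has $e_\infty(\mu)\ge E$. Hence $E=E_\infty(\tau)=e_\infty(\mu)$.

The ergodic component of a trajectory is almost surely a function of its past. Almost every component of $\mu$ therefore has the same kernel $P$ and belongs to $\mathcal M_\tau$. It also follows that $e_\infty(\mu)$ is the average of $e_\infty$ over the components. So we may take the maximizer $\mu$ ergodic.

Letting $n\to\infty$ and then $k\to\infty$ in (5) gives $r_n(\mathcal M_\tau)\to E_\infty(\tau)$.

*The bias.* By (2), $\sup b_n\le E_n(\tau)$. For the converse, fix $n$, apply Lemma 9 to the ergodic maximizer $\mu$, and let $k\to\infty$. For $w\in A^{n+1}$, let $F_k$ be the frequency of $w$ among the $k-n+1$ windows of $X_1^{k+1}$. Since $\nu_i(w)=\mathbb E_{\nu_i}F_k$, the ergodic theorem gives
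$$\sum_i\lambda_i|\nu_i(w)-\mu(w)|\le\sum_i\lambda_i\mathbb E_{\nu_i}|F_k-\mu(w)|=\mathbb E_\mu|F_k-\mu(w)|\longrightarrow0.$$
As $H_n$ is a bounded continuous function of the marginal on $A^{n+1}$,
$$\sum_i\lambda_ib_n(\nu_i)=\sum_i\lambda_iH_n(\nu_i)-H_k(\mu)+e_k(\mu)\longrightarrow H_n(\mu)-h(\mu)+E_\infty(\tau).$$
Thus $\sup_{\mathcal M_\tau}b_n\ge E_\infty(\tau)$ for every $n$.

*The oracle risk.* On $\mathcal M_\tau$ we have $\mathcal O_n\le E_k(\tau)+N(\tau^k)(\ln n)/n$ for every $k$. Conversely, let $n\ge m$. A tree with $N(\sigma)\le n$ has depth at most $n$, so its bias is at least $H_n-h=b_n$. A larger tree has penalty at least $\ln m\ge b_n$. Hence $\mathcal O_n\ge b_n$, which completes the proof of (6). ∎

### A.4. Proof of Corollary 6

The equivalence restates (6). Let $\mu\in\mathcal M_\tau$ satisfy $e_\infty(\mu)>0$, so that $\mu(\partial\tau)>0$. By the Shannon–McMillan–Breiman theorem, $-k^{-1}\ln\mu(x_{-k}^{-1})\to h(\mu)$ almost everywhere. Billingsley's lemma [3] says that a set of positive measure on which the local dimension equals $h$ has Hausdorff dimension at least $h$. Therefore $\dim\partial\tau\ge h(\mu)\ge e_\infty(\mu)$. ∎

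## Appendix B. Proofs in the subexponential case

We write $\langle z\rangle=0^{z-1}1$ and $\langle z_1,\dots,z_j\rangle=\langle z_1\rangle\cdots\langle z_j\rangle$. We use several times that the context of a past determines which words of $I$ are suffixes of that past.

### B.1. Proof of Theorem 7: upper bound

Let $\mu\in\mathcal M_\tau$ with $G_\tau\le\Gamma$. Choose a power of two $k$ with $k^{\gamma+1}\asymp n\ln n$, and apply (4) to $\sigma=\tau^k$. By (3), the bias is at most $C(\ln n)/k\le C\rho_n$. The contexts of length one contribute at most $C\ln n$ to the sum in (4).

For $j=2,4,\dots,k$, let $S_j$ be the set of contexts of $\sigma$ with length in $(j/2,j]$. It has at most $N_j=m\lceil Lj^\gamma\rceil$ elements, and each of them ends with a word of $I_{j/2}$. By (1) and (3),
$$\sum_{\omega\in S_j}s_\mu(\omega)\le e_{j/2}(\mu)\le C\frac{\ln n}j.$$
Complete the family $(s_\mu(\omega))_{\omega\in S_j}$ with zeros to get $N_j$ terms. Concavity gives
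$$\sum_{\omega\in S_j}\ln(2+ns_\mu(\omega))\le N_j\ln\Big(2+\frac{Cn\ln n}{jN_j}\Big)\le Cj^\gamma\Big(1+\ln\frac kj\Big).$$
The sum over $j$ is at most $Ck^\gamma$, and $k^\gamma/n\asymp\rho_n$. ∎

### B.2. Proof of Theorem 7: lower bound

For a large integer $k$, let $\ell$ be the largest integer with $(2\ell+1)2^\ell\le(L-1)k^\gamma$. Then $\ell\le k/2$ and $2^\ell\ge ck^\gamma/\ln k$. We can therefore choose $k\asymp(n\ln n)^{1/(\gamma+1)}$ such that $k2^\ell\ge2n$.

*The sources.* Let $(Y_i)$ be independent variables, equal to $*$ with probability $1/k$ and otherwise uniform on $\{1,2\}$. Let $f:\{1,2\}^\ell\to\{1,\dots,k\}$ be a uniform random function, independent of $Y$. Put $B_i=\langle Z_i\rangle$, where
$$Z_i=\begin{cases}Y_i&\text{if }Y_i\ne*,\\ k+f(Y_{i-\ell}^{i-1})&\text{if }Y_i=*\text{ and }Y_{i-\ell}^{i-1}\in\{1,2\}^\ell,\\2k+1&\text{otherwise.}\end{cases}$$
Lemma 11 applies with $h_f=H(Y_1)$ and $M=5$.

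*Their trees.* Consider a past ending with $10^j$. If $j<k$ or $j=2k$, the law of the next symbol depends only on $j$. If $k\le j<2k$, the next symbol is $1$ exactly when the past ends with one of the words
$$1\langle u_1,\dots,u_\ell\rangle0^{k+f(u)-1},\qquad u\in\{1,2\}^\ell.$$
So $\mu_f\in\mathcal M_\tau$, where $I(\tau)$ consists of the suffixes of these words and of $0^{2k}$. Apart from the words $0^j$, there are at most $(2\ell+1)2^\ell$ internal nodes, all longer than $k$. Hence $G_\tau(j)\le j+(L-1)j^\gamma\le\Gamma(j)$.

*The entropy.* The block $B_1$ determines $Y_1$, which is independent of $B_{1-n}^0$. Thus
$$H(B_1|B_{1-n}^0)\ge H(Y_1)+H(B_1|Y,B_{1-n}^0).$$
The event
$$\Omega=\{Y_1=*,\ Y_{1-\ell}^0\in\{1,2\}^\ell\}$$
has probability $k^{-1}(1-1/k)^\ell\ge1/(2k)$. Given $\Omega$ and $u=Y_{1-\ell}^0$, an earlier block $B_i$ uses the value $f(u)$ only if $i\le-\ell$ and $Y_{i-\ell}^i=u*$. Each such event has probability at most $2^{-\ell}/k$.

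With conditional probability at least $1/2$, none of $B_{1-n},\dots,B_0$ therefore uses $f(u)$. In that case $B_1$ is uniform on $k$ values given $(Y,B_{1-n}^0)$. Lemma 11 yields
$$r_n(\mathcal M(\Gamma))\ge\frac{\ln k}{20k}\ge c\rho_n.\qquad∎$$

### B.3. Proof of Theorem 7: a single tree

Let $\gamma>1$. For every large power of two $k$, set
$$r=\Big\lfloor\frac{\gamma-1}2\log_2k\Big\rfloor,\qquad d=\lfloor k/r\rfloor,$$
and let $\ell$ be the largest integer with $r2^\ell\le k^\gamma$. Then $d\ge3$ and $1\le r\le\ell\le k/2$.

*The sources.* Take $Y$ as in B.2. Let $f_1,\dots,f_r$ be independent uniform functions with values in $\{0,1\}$, where $f_j$ is defined on $\{0,1\}^{j-1}\times\{1,2\}^{\ell-j}$. If $Y_i\ne*$, let $B_i=\langle Y_i\rangle$. If $Y_i=*$, write $u=Y_{i-\ell}^{i-1}$ and let
$$B_i=\langle2k,d+v_1,\dots,d+v_r\rangle.$$
Here $v_j=0$ if one of $u_j,\dots,u_\ell$ equals $*$, and otherwise
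$$v_j=u_j+f_j(v_1^{j-1},u_{j+1}^\ell)\pmod2.\tag{7}$$
The long blocks have length at most $4k$. Lemma 11 applies with $h_f=H(Y_1)$ and $M=6$.

*The tree.* Let $I(\tau)$ consist of all words $0^i$ and, for every $k$ as above, all suffixes of the following words, where $1\le j\le r$ and $u,v$ take all values in $\{1,2\}^\ell$ and $\{0,1\}^r$:

- (a) $\langle2k,d+v_1,\dots,d+v_{j-1}\rangle0^i$, with $i\in\{0,1,d-1,d\}$;
- (b) $1\langle u_j,\dots,u_\ell,2k,d+v_1,\dots,d+v_{j-1}\rangle0^{d-1}$.

After a past ending with $10^i$, the law of the next symbol depends only on $i$, unless $i\in\{0,1,d-1,d\}$. In these four cases, the words (a) tell whether the current gap is one of the gaps $d+v_j$. This determines the law, except inside such a gap with $i=d-1$, where the words (b) determine $v_j$. Hence every $\mu_f$ belongs to $\mathcal M_\tau$.

We now count the nodes. The words $0^i$, $0^i1$ and $0^i10$ give at most three nodes of each length. For a given $k$, the other suffixes of the words (a) have length at least $d$, and their number is at most $16k2^r\le d^\gamma$.

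The remaining suffixes of the words (b) are longer than $k$. For fixed $j$ and $v_1^{j-1}$, there are at most $3\cdot2^{\ell-j+1}$ of them, so their total number is at most $3r2^\ell\le3k^\gamma$. Both $k$ and $d$ grow geometrically along the powers of two. Summing over $k$ gives $G_\tau(t)\le L_0(\gamma)t^\gamma$ for all $t$.

*The entropy.* Choose $k\asymp(n\ln n)^{1/(\gamma+1)}$ with $k2^\ell\ge4n$. Let $v_1,\dots,v_r$ be the bits of $B_1$, set to zero when $Y_1\ne*$. Since $v_1^{j-1}$ is a function of $(Y,f_1^{j-1})$, the chain rule gives
$$H(B_1|B_{1-n}^0)\ge H(Y_1)+\sum_{j=1}^rH(v_j|Y,f_1^{j-1},B_{1-n}^0).$$
For fixed $f_1^{j-1}$ and $u_j^\ell$, the map $u_1^{j-1}\mapsto v_1^{j-1}$ is a bijection, because (7) recovers $u_{j-1},\dots,u_1$ in turn. Given $\Omega$, $f_1^{j-1}$ and $Y_{-\infty}^{-\ell}$, the argument of $f_j$ used by $B_1$ is thus uniform on $2^{\ell-1}$ points.

The arguments of $f_j$ used by $B_{1-n}^0$ are fixed by this conditioning, and their expected number is at most $n/k$. Given $\Omega$, the current argument is therefore new with probability at least $1-2n/(k2^\ell)\ge1/2$. Whether it is new depends only on $(Y,f_1^{j-1})$. When it is, $v_j$ is a fair bit given $(Y,f_1^{j-1},B_{1-n}^0)$.

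Each term of the sum is then at least $(\ln2)/(4k)$. Lemma 11 gives $r_n(\mathcal M_\tau)\ge r(\ln2)/(24k)\ge c\rho_n$. ∎

### B.4. Proof of Theorem 8

Fix $\varepsilon\in(0,1)$ and let $k=\lfloor((1-\varepsilon)\ln n)^{1/\theta}\rfloor$. By (3) and (5), the risk of $Q_n$ is at most
$$\frac{k^\theta+\ln(mk)}k+Ckn^{-\varepsilon}\ln n\sim\big((1-\varepsilon)\ln n\big)^{1-1/\theta}.$$
Letting $\varepsilon\to0$ gives the upper bound.

For the lower bound, let $p=n+1$ and $d=\lceil(\ln2)(\ln p)^{1/\theta-1}\rceil$. Let $f$ be uniform on $\{d,d+1\}^p$. Let $(Z_i)$ be the periodic repetition of $f$ with a uniform phase, and put $B_i=\langle Z_i\rangle$. Then $h_f=0$, and the blocks $B_{1-n},\dots,B_1$ are independent and uniform once $f$ is averaged out. Lemma 11 gives the lower bound
$$\frac{\ln2}{d+1}\sim(\ln n)^{1-1/\theta}.$$

It remains to check that $\mu_f\in\mathcal M(\Gamma)$. Let $I$ consist of the words $0^j$ with $j<d$, and of the words of positive $\mu_f$-probability ending with $10^{d-1}$. The finite contexts of positive probability are among $0^d$ and the words $10^j$ with $j<d-1$. Each of them forces the next symbol, so $\mu_f\in\mathcal M_\tau$.

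A word of $I_j$ is determined by a phase, and also by at most $j/d$ gaps. Hence $|I_j|\le\min(p,2^{j/d})$. If $j^\theta\ge\ln p$, the first term is at most $e^{j^\theta}$. Otherwise $j^{1-\theta}\le d/\ln2$, and the second term is at most $e^{j^\theta}$. Therefore $G_\tau(k)\le ke^{k^\theta}$. ∎

## Appendix C. Technical tools

### C.1. Removing the randomness of the deep nodes

**Lemma 9.** *Let $\mu\in\overline{\mathcal M}_\tau$ and $k\ge1$. There are finitely many Markov chains $\nu_i\in\mathcal M_\tau$ of order at most $k$, and probability weights $\lambda_i$, such that*
$$\sum_i\lambda_i\nu_i(w)=\mu(w)\quad(w\in A^{k+1}),\qquad\sum_i\lambda_ih(\nu_i)=H_k(\mu)-e_k(\mu).$$

*Proof.* A word $x\in A^k\setminus I$ ends with a context $\omega$. Put $p(\cdot|x)=\mu(\cdot|\omega)$, taking the uniform law if $\mu(\omega)=0$. Let $\Pi$ be the set of probability vectors $\nu$ on $A^{k+1}$ such that, with $\nu(x)=\sum_a\nu(xa)$,
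$$\sum_a\nu(ax)=\nu(x)\quad(x\in A^k),\qquad\nu(xa)=\nu(x)p(a|x)\quad(x\in A^k\setminus I,\ a\in A).\tag{8}$$
This is a polytope, and it contains the marginal of $\mu$.

Each $\nu\in\Pi$ defines a stationary Markov chain with state space $A^k$. This chain lies in $\overline{\mathcal M}_\tau$. Indeed, the contexts of length at most $k$ are handled by (8), and the longer ones by the Markov property.

Let $\nu$ be a vertex of $\Pi$. Conditioning the chain on one of its recurrent classes gives a point of $\Pi$. So only one class has positive mass, and $\nu$ is ergodic.

Let $x\in I_k$ with $\nu(x)>0$. For each $a$ with $\nu(xa)>0$, let $\xi_a(w)$ be the expected number of transitions $w\in A^{k+1}$ during an excursion from $x$ to $x$ that starts with the symbol $a$. The vector $\xi_a$ satisfies the first condition in (8) because an excursion is a closed path. It satisfies the second by the Markov property, since $x$ itself is unconstrained.

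The cycle formula for the stationary law gives $\nu=\sum_a\nu(xa)\xi_a$. As $\xi_a(xb)=\mathbf 1_{a=b}$, the normalized vectors $\xi_a$ are distinct points of $\Pi$. Since $\nu$ is a vertex, only one symbol can follow $x$. Consequently,
$$h(\nu)=\sum_{x\in A^k\setminus I}\nu(x)H(p(\cdot|x)).$$
The right side is linear in $\nu$, and its value at the marginal of $\mu$ is $H_k(\mu)-e_k(\mu)$. It remains to write this marginal as a convex combination of vertices. ∎

### C.2. The cost of one leaf

**Lemma 10.** *There is $C=C(m)$ such that every word $y$ of length $t\le n+1$, with vector of counts $c$, satisfies*
$$-\ln q(y)\le\varphi(c)+C\ln(2+\varphi(c)).$$

*Proof.* Let $a$ be a most frequent letter and $s=t-c_a$. If $s=0$, then $q(y)\ge1/(2m)$. Otherwise, choose $B=2^j$ with $B\le t/s<2B$. The urn formula gives
$$D_{a,j}(y)=\frac{\prod_bc_b!}{t!}\ \prod_{i=0}^{m-2}\frac{B+i}{B+t+i}\ \prod_{i=1}^s\frac{t-s+i}{t-s+i+B-1}.$$
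The first factor is at least $e^{-\varphi(c)}$, because a multinomial probability is at most one. The second is at least $(1+2s)^{1-m}$. Since $t-s\ge t/m$, the third is at least $(1+m/s)^{-s}\ge e^{-m}$. Hence
$$-\ln q(y)\le\varphi(c)+m+(m-1)\ln(1+2s)+\ln\big(m(j+2)(j+3)\big).$$
For $b\ne a$, we have $c_b\le\min(s,t/2)$, so $\varphi(c)\ge s\max(\ln2,\ln(t/s))$. Both $s$ and $j$ are therefore at most $\varphi(c)/\ln2$. ∎

### C.3. Lower bounds for concatenated blocks

**Lemma 11.** *Let $\mathcal B$ be a finite set of nonempty words, none of which is a prefix of another. Let $f$ be a random parameter with finitely many values. Given $f$, let $(B_i)_{i\in\mathbb Z}$ be a stationary ergodic sequence in $\mathcal B$, with entropy rate $h_f$ and mean length $M_f\le M$. The stationary law $\mu_f$ of its concatenation is ergodic, and*
$$r_n\big(\{\mu_f\}_f\big)\ge\frac{H(B_1|B_{1-n}^0)-\mathbb E\,h_f}M,$$
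*where the conditional entropy is computed with $f$ averaged out.*

*Proof.* The law $\mu_f$ is a factor of the tower of height $|B_1|$ over the block process. This tower is ergodic, and Abramov's formula [1] says that its entropy is $h_f/M_f$. So $\mu_f$ is ergodic and $h(\mu_f)\le h_f/M_f$.

Let $Q$ have range $n$. Let $\widetilde Q(b|B_{1-n}^0)$ be the product of the probabilities that $Q$ gives to the successive symbols of $b$ after these $n$ blocks. By the prefix condition, $\sum_{b\in\mathcal B}\widetilde Q(b|B_{1-n}^0)\le1$. Summing over the levels of the tower gives
$$M_f\,\mathbb E_{\mu_f}\left[-\ln Q(X_1|X_{1-n}^0)\right]=\mathbb E\left[-\ln\widetilde Q(B_1|B_{1-n}^0)\,\middle|\,f\right].$$
Write $P_f$ for the kernel of $\mu_f$. As the loss is nonnegative,
$$M\,K_{\mu_f}(P_f,Q)\ge M_f\,K_{\mu_f}(P_f,Q)\ge\mathbb E\left[-\ln\widetilde Q(B_1|B_{1-n}^0)\,\middle|\,f\right]-h_f.$$
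Average over $f$ and use $\mathbb E[-\ln\widetilde Q(B_1|B_{1-n}^0)]\ge H(B_1|B_{1-n}^0)$. ∎
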